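# Feature Selection for Regularized Least Squares Classification from One Variance Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Drineas, Harb, Josifovski, and Mahoney showed that a regularized least squares classifier trained on $d$ documents is approximately preserved when $\tilde O(d/\epsilon^2)$ features are sampled by their leverage scores. We give a short, self-contained proof of their additive-error and relative-error theorems. An exact formula for the error replaces the matrix perturbation analysis. A variance computation, applied to several small samples and followed by a counting argument, replaces the matrix concentration theorem. The proof shows that $O(d/\epsilon^2+d\log d)$ features suffice for the first theorem and $O(d/\epsilon^2)$ for the second.

**Keywords:** Feature Selection, Leverage Scores, Ridge Regression, Random Sampling

## 1. INTRODUCTION

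A text corpus typically has far more terms than documents, so one would like to discard most terms before training a classifier. Dasgupta et al. [4] gave a worst-case guarantee for doing this in Regularized Least Squares Classification (RLSC). Their algorithm keeps each feature with probability proportional to its leverage score, capped at one. Their theorems bound the resulting change in the score of a query document.

The proof in [4] has two layers. One is a perturbation analysis of several matrix inverses. The other is a theorem of Rudelson and Vershynin [17], by which the sample preserves the length of every vector in the span of the training documents up to a factor $1\pm\epsilon$. Later work on ridge regression has streamlined arguments of the first kind, but bounds that are uniform in the regularization parameter still rest on a matrix concentration theorem. We remove both layers. Specifically:

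- We write the classification error as a single bilinear form in the sampling noise (Lemma 5). The same formula covers both theorems, with or without regularization, and both components of the query.

- The formula leaves only a crude, one-sided fact to prove: the sample retains half the squared length of every vector in the span (Lemma 4). We deduce this from the same variance bound that controls the bilinear form (Lemma 3). A sample can overestimate a squared length by a large factor, but it cannot lose more than all of it. So if we record only the losses, we obtain matrices of norm at most one, and for these a trivial bound on products is enough.

- The proof uses only basic linear algebra and the inequalities of Markov and Jensen. It applies to the algorithm exactly as given in [4].

## 2. BACKGROUND AND RELATED WORK

### 2.1 Background

Let $A\in\mathbb R^{n\times d}$ have rank $d$. Its columns are training documents, its rows are features, and $y\in\mathbb R^d$ holds the labels. Put $K=A^TA$. For $\lambda\ge0$, the RLSC problem is

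$$\min_{x\in\mathbb R^d}\ \|Kx-y\|^2+\lambda x^TKx. \tag{1}$$

The gradient is $2K((K+\lambda I)x-y)$, so the solution is $x_{\rm OPT}=(K+\lambda I)^{-1}y$. A query $q\in\mathbb R^n$ is classified by the sign of its score

$$f=q^TAx_{\rm OPT}.$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the positive semidefinite order. The thin singular value decomposition of $A$ is $U\Sigma V^T$, and $u_i^T$ is the $i$th row of $U$. The extreme singular values of $A$ are $\sigma_{\max}$ and $\sigma_{\min}$, and $\kappa_A=\sigma_{\max}/\sigma_{\min}$.

### 2.2 Related Work

Paul and Drineas [16] follow the perturbation argument of [4] for a deterministic selection rule. Chen et al. [2] and Chowdhury, Yang, and Drineas [3] analyze a neighboring estimator, in which the kernel is sketched but the query is not.

The closest analyses to ours also concern that estimator. Kacham and Woodruff [9, Lemma 3.3] need only a constant-factor subspace embedding and one approximate matrix-vector product, a division familiar from least squares [6]. This gives sketches of size $O(d/\epsilon^2+d\log d)$. Ma, Li, and Drineas [12] combine an exact error identity with a variance bound for leverage score sampling. They also observe that for $\lambda>0$ the embedding can be dropped, at the price of a factor $\sigma_{\max}^2/\lambda$ in the error. Section 5.4 adapts these ideas to a sampled query. Lemma 3 is the standard variance computation for randomized matrix multiplication [5].

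The shortest route to Theorem 1 that we know from this literature would combine such an analysis with a matrix Chernoff or Rudelson-type bound. The standard proofs of those bounds each need a tool for rearranging noncommuting factors:

- the Golden–Thompson inequality [1, 15];
- Lieb's concavity theorem [18];
- a mean value trace inequality, used with exchangeable pairs and a differential inequality [13]; or
- the noncommutative Khintchine inequality, used with symmetrization [17], which in the elementary treatment [19] comes from a trace form of the AM–GM inequality.

The statement of Lemma 4 is a special case of those bounds. Our main contribution is a proof of it that never rearranges a product.

The devices in that proof have precedents. Truncation and splitting into blocks are used for lower bounds in the small-ball method [10, 14], and Kuszmaul [11] uses blocks to derive scalar Chernoff bounds from Chebyshev's inequality. Comparing two sampling schemes by conditional expectation goes back to Hoeffding [8]; see [7] for a recent use in sketching. The final count is the classical even-moment argument. We have not seen this combination elsewhere.

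## 3. THE ALGORITHM

The SRLS algorithm of [4] receives $A$, $y$, $q$, $\lambda$, and a sampling parameter $r$. We use it, as the theorems of [4] do, with the probabilities

$$p_i=\|u_i\|^2/d. \tag{2}$$

1. Pick each feature $i$ independently with probability $\tilde p_i=\min\{1,rp_i\}$.
2. Form $\tilde A$ and $\tilde q$ from the picked rows of $A$ and $q$, dividing row $i$ by $\sqrt{\tilde p_i}$.
3. Solve (1) with $\tilde K=\tilde A^T\tilde A$ in place of $K$. Call the solution $\tilde x$, and return $\tilde f=\tilde q^T\tilde A\tilde x$.

At most $r$ features are picked in expectation. Whenever $\tilde K+\lambda I$ is invertible, we may take

$$\tilde x=(\tilde K+\lambda I)^{-1}y. \tag{3}$$

Indeed, by the gradient formula, any other minimizer differs from this one by an element of $\ker\tilde K=\ker\tilde A$, and so gives the same $\tilde f$.

## 4. THE MAIN THEOREMS

Write the query as $q=A\alpha+U^\perp\beta$, where the columns of $U^\perp$ are an orthonormal basis for the orthogonal complement of the range of $A$. As in [4], the inputs are arbitrary and are fixed before the features are drawn.

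**THEOREM 1.** *Let $\epsilon\in(0,1/2]$, and run SRLS with the probabilities (2) and*

$$r\ge\max\{400\,d/\epsilon^2,\ 2000\,d\lceil\ln(100d)\rceil\}.$$

*Then the following holds with probability at least $0.98$.*

- *If $\lambda=0$, then*
$$|\tilde f-f|\le\frac{\epsilon\kappa_A}{\sigma_{\max}}\|\beta\|\|y\|.$$

- *If $\lambda>0$, then*
$$|\tilde f-f|\le\epsilon\kappa_A\|\alpha\|\|y\|+\frac{\epsilon\kappa_A}{\sigma_{\max}}\|\beta\|\|y\|.$$

For a query that lies in the span of the training documents and is well aligned with the labels, the error is small relative to the score.

**THEOREM 2.** *Let $\epsilon\in(0,1/2]$, $\lambda>0$, and $\beta=0$. Suppose that*

$$\|(I+\lambda\Sigma^{-2})^{-1}V^T\alpha\|\,\|V^Ty\|\le\gamma|f|.$$

*Run SRLS with the probabilities (2) and $r\ge400\,d/\epsilon^2$. Then, with probability at least $0.99$,*

$$|\tilde f-f|\le\tfrac12\epsilon\gamma\kappa_A|f|.$$

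These statements imply Theorems 1 and 2 of [4], which take $r=\tilde O(d/\epsilon^2)$, have success probability $0.98$, and have leading constant $2$ in the bounds for $\lambda>0$. We have not optimized the constants in $r$.

## 5. PROOF OF THE MAIN THEOREMS

### 5.1 The sampling matrix

A feature with $p_i=0$ is a zero row of $A$. Deleting it changes none of $f$, $\tilde f$, and $\alpha$, and does not increase $\|\beta\|$. We therefore assume that every $p_i$ is positive.

For real $r>0$, a *sample with parameter $r$* is a diagonal $n\times n$ matrix $S$ with independent diagonal entries, where $S_{ii}=1/\tilde p_i$ if feature $i$ is picked and $S_{ii}=0$ otherwise. In this notation,

$$\mathbf E\,S=I,\qquad \tilde K=A^TSA,\qquad \tilde f=q^TSA\tilde x.$$

### 5.2 The variance bound

**LEMMA 3.** *For a sample $S$ with parameter $r$ and a fixed $z\in\mathbb R^n$,*

$$\mathbf E\,\|U^T(S-I)z\|^2\le\frac dr\|z\|^2.$$

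*Proof.* The vector $U^T(S-I)z=\sum_i(S_{ii}-1)z_iu_i$ is a sum of independent terms of mean zero. Its expected squared norm is therefore $\sum_i(1/\tilde p_i-1)\|u_i\|^2z_i^2$. Terms with $\tilde p_i=1$ vanish, and in all others $\|u_i\|^2/\tilde p_i=d/r$. ∎

### 5.3 Invertibility of the sampled kernel

**LEMMA 4.** *If $r\ge2000\,d\lceil\ln(100d)\rceil$, then $U^TSU\succeq\frac12I$, and hence $\tilde K\succeq\frac12K$, with probability at least $0.99$.*

*Proof.* Put $m=\lceil\ln(100d)\rceil$ and $k=120m$, so that $r/k\ge16d$.

*Splitting.* Draw independent samples $S_1,\dots,S_k$ with parameter $r/k$. By the union bound, feature $i$ is picked by at least one of them with probability at most $\tilde p_i$. We may thus generate $S$ by picking all these features and giving each remaining feature one more independent chance, chosen to make its total probability $\tilde p_i$. Then

$$\mathbf E[S_j\mid S]=S. \tag{4}$$

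To see this, note that different features are treated independently, so $\mathbf E[(S_j)_{ii}\mid S]$ is a function of $S_{ii}$ alone. This function is zero when $S_{ii}=0$ and has mean one, so its other value is $1/\tilde p_i$.

*Truncating.* Let $Y_j$ be the matrix $I-U^TS_jU$ with its negative eigenvalues replaced by zero. Since $U^TS_jU\succeq0$,

$$I-U^TS_jU\preceq Y_j\qquad\text{and}\qquad 0\preceq Y_j\preceq I.$$

For a unit vector $v$, Lemma 3 with $z=Uv$ gives

$$\|\mathbf E\,Y_jv\|^2\le\mathbf E\,\|Y_jv\|^2\le\mathbf E\,\|(I-U^TS_jU)v\|^2\le\frac{dk}{r}\le\frac1{16}.$$

Hence $\mathbf E\,Y_j\preceq\frac14I$. The matrices $Z_j=Y_j-\mathbf E\,Y_j$ are independent, have mean zero, and satisfy $-I\preceq Z_j\preceq I$. Let $Z=\frac1k\sum_jZ_j$. By (4),

$$I-U^TSU\ \preceq\ \frac1k\sum_j\mathbf E[Y_j\mid S]\ \preceq\ \tfrac14I+\mathbf E[Z\mid S]. \tag{5}$$

*Counting.* Expand $\operatorname{tr}(Z_1+\dots+Z_k)^{2m}$ into terms $\operatorname{tr}(Z_{j_1}\cdots Z_{j_{2m}})$. Each term is at most $d$, because the product has norm at most one. A term in which some index occurs exactly once has mean zero. The other terms involve at most $m$ distinct indices, so there are at most $\binom km m^{2m}\le(ekm)^m$ of them. Dividing by $k^{2m}$,

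$$\mathbf E\,\|Z\|^{2m}\le\mathbf E\operatorname{tr}Z^{2m}\le d\,(em/k)^m.$$

The inequalities of Markov and Jensen, together with $16e^2<120$, now give

$$\Pr\Big[\|\mathbf E[Z\mid S]\|>\tfrac14\Big]\le16^m\,\mathbf E\,\|Z\|^{2m}\le d\Big(\frac{16e}{120}\Big)^m\le de^{-m}\le0.01.$$

Outside this event, (5) yields $U^TSU\succeq\frac12I$. ∎

### 5.4 The classification error

Regress the query on the training documents, and let $a$ and $\rho$ be the coefficients and the residual:

$$a=(K+\lambda I)^{-1}A^Tq,\qquad \rho=q-Aa.$$

Neither vector depends on the sample. From the definitions, $f=a^Ty$ and $A^T\rho=\lambda a$.

**LEMMA 5.** *If $\tilde K+\lambda I$ is invertible, then $\tilde f-f=\rho^T(S-I)A\tilde x$.*

*Proof.* By (3), $y=(A^TSA+\lambda I)\tilde x$. Therefore

$$\tilde f-f=q^TSA\tilde x-a^T(A^TSA+\lambda I)\tilde x=\rho^TSA\tilde x-\lambda a^T\tilde x.$$

Now substitute $\lambda a^T=\rho^TA$. ∎

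In both theorems $r\ge400d/\epsilon^2$. By Lemma 3 and Markov's inequality, $\|U^T(S-I)\rho\|\le\frac\epsilon2\|\rho\|$ with probability at least $0.99$. On this event, provided $\tilde K+\lambda I$ is invertible, Lemma 5 and $A=UU^TA$ give

$$|\tilde f-f|\le\frac\epsilon2\,\|\rho\|\,\|A\tilde x\|. \tag{6}$$

It remains to bound the two norms.

*Proof of Theorem 1.* With probability at least $0.98$, both this event and that of Lemma 4 occur. Then $\tilde K+\lambda I\succeq\frac12K$ is invertible, and

$$\tfrac12\|A\tilde x\|^2\le\tilde x^T(\tilde K+\lambda I)\tilde x=\tilde x^Ty\le\|A\tilde x\|\,\|y\|/\sigma_{\min}.$$

So $\|A\tilde x\|\le2\|y\|/\sigma_{\min}$, and (6) becomes

$$|\tilde f-f|\le\frac{\epsilon\kappa_A}{\sigma_{\max}}\|\rho\|\|y\|.$$

Since $A^Tq=K\alpha$, the residual is $\rho=\lambda A(K+\lambda I)^{-1}\alpha+U^\perp\beta$. If $\lambda=0$, then $\|\rho\|=\|\beta\|$. If $\lambda>0$, then $\|\lambda(K+\lambda I)^{-1}\|\le1$, so $\|\rho\|\le\sigma_{\max}\|\alpha\|+\|\beta\|$. ∎

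*Proof of Theorem 2.* Here $\tilde K+\lambda I\succeq\lambda I$ is invertible for every sample, and $\|A\tilde x\|\le\sigma_{\max}\|y\|/\lambda$. Since $\beta=0$, the residual lies in the range of $A$, so $\sigma_{\min}\|\rho\|\le\|A^T\rho\|=\lambda\|a\|$. The factors of $\lambda$ cancel in (6), leaving

$$|\tilde f-f|\le\tfrac12\epsilon\kappa_A\|a\|\|y\|.$$

Finally, $a=V(I+\lambda\Sigma^{-2})^{-1}V^T\alpha$ and $V$ is orthogonal, so the hypothesis says exactly that $\|a\|\|y\|\le\gamma|f|$. ∎

## 6. CONCLUSIONS

Both guarantees of [4] follow from one variance bound and one identity. The relative-error theorem needs nothing else. The additive-error theorem also needs the amplification in Lemma 4, which is the only source of a logarithm.

That logarithm is necessary, for the usual coupon collector reason. Let each column of $A$ consist of $N$ ones and otherwise zeros, with disjoint supports, and take $\lambda=0$, $y\in\{\pm1\}^d$, and $q=Ay$. Then $f=d$, while $\tilde f$ is the number of supports that the sample meets. Since $\beta=0$, the bound of Theorem 1 requires the sample to meet all of them. As $N\to\infty$, the probability of this tends to $(1-e^{-r/d})^d$, which is at most $1/e$ when $r\le d\ln d$.

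Lemma 4 has a larger constant than the matrix Chernoff bound would give, and it says nothing about the largest eigenvalue of $U^TSU$. Neither limitation affects the guarantees stated in [4]. Its proof uses only nonnegativity of the weights, the splitting (4), and a variance bound for the small samples, so it may be useful for other sampling schemes with these properties.
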